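# Worst-case bounds for the linear relaxations of maximum common characters in blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem *maximum common characters in blocks* (MCCB) asks for non-overlapping common substrings of two strings, each of length at least $k$, with maximum total length. Ritt et al. (2009) modeled it by a path formulation and a time-dependent formulation, and observed gaps of at most 10% on random instances. We study the worst case of the two linear relaxations. Their values differ by a factor of less than $3/2$, and this constant is best possible as $k$ grows. For every $k\ge3$, both values can be twice the optimum, and this is the exact worst case for strings with no common substring longer than $k$. For arbitrary strings, we lower the known bound on the integrality gap of the time-dependent formulation from $4$ to $8/3$, and to $45/19$ for $k=3$. Its exact value remains open. For $k\ge 3$, a gap of $7/6-\varepsilon$ survives the addition of all valid inequalities that involve a sufficiently small constant fraction of the blocks. We also obtain a polynomial-time $(8/3+\varepsilon)$-approximation for MCCB.

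*Keywords:* Approximate string matching; Block moves; Integer programming; Hop constraints; Integrality gap; 2-intervals

## 1. Introduction

Two records describing the same object often contain the same pieces of text in a different order. A similarity measure for such data should accept moved substrings, but should not reward very short coincidences. The measure Carla, studied by Ritt et al. (2009), achieves this by counting only common substrings of a prescribed minimum length. Computing it amounts to solving MCCB:

**Instance** Strings $s$ and $t$, and a positive integer $k$.

**Solution** Pairs of equal substrings, one in $s$ and one in $t$, of length at least $k$, such that no position of either string is used twice.

**Objective** Maximize the number of used positions of $s$.

We write $L$ for the optimal value. For two strings of length $n$, the similarity is $L/n$. The case $k=1$ is easy, and we assume $k\ge2$ and $L>0$ throughout.

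Ritt et al. proved that MCCB is NP-complete and proposed a path formulation (PF) and a time-dependent formulation (TDF). They showed that the values of the linear relaxations satisfy

$$L\le Z_{TDF}\le Z_{PF}.$$

In their experiments with $k=3$, neither relaxation had a gap above 10%. This leaves three questions. How much can be gained by passing from PF to TDF? How far can $Z_{TDF}$ be from $L$? And can additional inequalities remove the difference?

We answer the first question with the exact constant: over all $k$ and all strings, the supremum of $Z_{PF}/Z_{TDF}$ is $3/2$.

For the second, we show that the integrality gap of TDF, that is, the supremum of $Z_{TDF}/L$ for a given $k$, is at least $2$ when $k\ge3$. For all $k\ge 2$ it is at most

$$c_k=\frac{(2k-1)(4k-3)}{3k^2-3k+1}<\frac83 .$$

For large $k$, the relaxation can report a similarity close to $1$ when the true similarity is below $1/2$. The lower bound $2$ is exact for strings with no common substring longer than $k$. We do not determine the exact gap for arbitrary strings.

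For the third question, we show that, when $k\ge3$, inequalities involving only a small fraction of the blocks cannot bring the gap below $7/6-\varepsilon$. Table 1 lists the bounds for the first two questions.

**Table 1.** Bounds proved in this paper.

| | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| Upper bound on $Z_{PF}/Z_{TDF}$ | $5/4$ | $4/3$ | $11/8$ | $3/2$ (tight) |
| Lower bound on the gap of TDF | $7/4$ | $2$ | $2$ | $2$ |
| Upper bound on the gap of TDF | $15/7$ | $45/19$ | $91/37$ | $8/3$ |

## 2. Related work

Wise (1993) gave a greedy heuristic for tiling two strings with common substrings of a minimum length. Blum et al. (2015) use an integer program with one variable per common block for the related minimum common string partition problem. We know of no earlier worst-case analysis of PF or TDF.

A common substring occupies one interval in each string, so MCCB is a weighted packing problem for *separated 2-intervals*. Bafna et al. (1996) studied such problems under the name of non-overlapping local alignments. The natural relaxation has an integrality gap of at most $4$ (Bar-Yehuda et al., 2006; Aharoni et al., 2017, Theorem 1.7). By Lemma 1 below this applies to TDF, and it is the best earlier bound known to us.

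For unit weights, a topological theorem of Tardos (1995), reproved by Kaiser (1997), gives the factor $2$. Aharoni et al. (2017, Conjecture 1.6) conjecture the same factor for arbitrary weights. They note that it would be tight, because $K_4$ is the union of two Hamiltonian paths. Our examples with gap $2$ realize this configuration by strings. Our upper bound combines Tardos's theorem with a rounding procedure that works well for longer blocks. That procedure uses the shifting idea of Hochbaum and Maass (1985).

Berman et al. (2002) give a $3$-approximation for non-overlapping local alignments when no interval contains another, a condition that fails in MCCB. For general $k$, the local search of Berman (2000) for claw-free graphs yields a ratio of $7/2+\varepsilon$. Its refinement by Thiery and Ward (2023) stays above $3$.

Our result on additional inequalities follows the method of Arora et al. (2006), who use random graphs whose small subgraphs are nearly bipartite. It also adapts the first-moment bound of Bollobás (1981) and a standard path-removal argument (see Galluccio et al., 2001).

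Section 3 restates the two relaxations in terms of blocks, and Section 4 compares them. Section 5 contains the lower bounds on the integrality gap. Section 6 contains the upper bound and the approximation algorithm.

## 3. Two linear relaxations

### 3.1. Blocks and packings

A *block* is a triple $B=(i,j,\ell)$ with $s[i..i+\ell-1]=t[j..j+\ell-1]$. Its length is $|B|=\ell$, and its *elements* are the pairs $(i,j),\dots,(i+\ell-1,j+\ell-1)$. It *occupies* $\ell$ positions of $s$ and $\ell$ positions of $t$. Positions of different strings are regarded as distinct.

A block is *long* if $|B|\ge k$ and *short* otherwise. It is *maximum* if it cannot be extended in either direction. Two blocks *overlap* if they occupy a common position. Thus $L$ is the largest total length of a set of pairwise non-overlapping long blocks.

Given weights $z_B\ge0$, the *load* of a position is the total weight of the blocks occupying it. We call $z$ a *packing* if every load is at most $1$. Its *value* and its *mass* are

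$$Z(z)=\sum_B|B|\,z_B,\qquad M(z)=\sum_B z_B .$$

### 3.2. Relaxations

Both formulations send flow from an origin to a destination through the elements of the long maximum blocks. They maximize the sum of the flows through the elements. For each position of $s$ or $t$, the elements using it may carry a total flow of at most $1$. Every variable belongs to exactly one long maximum block.

In PF, a maximum block with elements $1,\dots,m$ gives the path $1\to\dots\to m$. The origin has an arc to every element $u\le m-k+1$, and every element $v\ge k$ has an arc to the destination. The origin–destination paths therefore correspond to the sub-blocks $[u,v]$ with

$$u\le m-k+1,\qquad v\ge k. \tag{1}$$

We call these blocks *admissible*. They may be short. For each short admissible block $Q$, a hop constraint bounds the sum of the flows on the $|Q|+1$ arcs of its path by $|Q|$.

In TDF, the flow also records how many elements it has visited, up to a maximum of $k$. It may leave for the destination only when this counter equals $k$. Constraints (13)–(15) of Ritt et al. are the conservation equations of this layered network, whose origin–destination paths correspond exactly to the long blocks. (We read their upper limit on the counter as $\min\{f_{ij},k\}$, as their explanation requires.)

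Both networks are acyclic, so every flow decomposes into origin–destination paths. This gives the following description.

**Lemma 1.** *(a) Every solution of the relaxation of PF yields a packing of admissible blocks with the same value. Conversely, such a packing yields a solution if its flow satisfies the hop constraints.*

*(b) $Z_{TDF}$ is the maximum value of a packing of long blocks.*

## 4. Worst-case comparison of the formulations

We first bound the advantage of TDF, and then construct instances that approach the bound.

**Proposition 1.** *Every instance satisfies $Z_{PF}\le\frac{3k-1}{2k}\,Z_{TDF}$.*

**Proof.** Let $z$ be a packing of admissible blocks with value $Z_{PF}$. If $Q=[u,v]$ is short, then by (1) both $[v-k+1,v]$ and $[u,u+k-1]$ lie in its maximum block. Replace $Q$ by these two extensions, adding $|Q|z_Q/(2k)$ to the weight of each. Doing this for all short blocks gives weights $z'$ on long blocks with the same value.

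Fix a position $p$ of either string. On the positions of that string define

$$\mu(p)=\frac{k+1}{2k},\qquad \mu(q)=\frac1{2k}\quad\text{for }0<|q-p|<k,$$

and $\mu(q)=0$ otherwise. Let $\mu(Q)$ be the sum of $\mu$ over the positions occupied by $Q$. We claim that each original block $Q$ contributes at most $\mu(Q)z_Q$ to the new load of $p$. A contribution arises in three cases.

- $Q$ is long and occupies $p$. It contributes $z_Q$. It occupies at least $k-1$ other positions at distance less than $k$ from $p$, so $\mu(Q)\ge1$.
- $Q$ is short and occupies $p$. It contributes $|Q|z_Q/k$, and $\mu(Q)=(k+|Q|)/(2k)\ge|Q|/k$.
- $Q$ is short and does not occupy $p$, but an extension does. Only one of the two extensions can do so, and the contribution is $|Q|z_Q/(2k)$. This extension has length $k$ and contains $Q$, so $\mu(Q)=|Q|/(2k)$.

Since $z$ is a packing, the new load of $p$ is at most

$$\sum_Q\mu(Q)z_Q\le\sum_q\mu(q)\le\frac{k+1+2(k-1)}{2k}=\frac{3k-1}{2k}.$$

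Hence $\frac{2k}{3k-1}z'$ is a packing of long blocks, and Lemma 1(b) applies. □

**Proposition 2.** *For all $k\ge3$ and $m\ge1$ there is an instance with*

$$L=Z_{TDF}\le\frac{2k(m+1)}3,\qquad Z_{PF}\ge\frac{m(k-1)^2}{k}.$$

**Proof.** Let $s$ consist of $m(k-1)+2$ distinct letters. Put

$$w_r=s[(r-1)(k-1)+1\,..\,r(k-1)+2],\qquad t=w_1\#w_2\#\cdots\#w_m,$$

where $\#$ is a new letter. There are $m$ maximum blocks, one for each $w_r$, all of length $k+1$.

Each contains exactly one short admissible block, namely $[2,k]$, and these $m$ short blocks do not overlap. Give each of them the weight $(k-1)/k$. The flows on the $k$ arcs of its path then sum to $k-1$, so the hop constraint holds. This proves the bound on $Z_{PF}$.

Now mark the $2(m+1)$ positions $r(k-1)+1$ and $r(k-1)+2$ of $s$, for $0\le r\le m$. In each maximum block, these are the positions of the elements $1,2,k,k+1$. A block of length $k$ occupies three marked positions, and a block of length $k+1\le4k/3$ occupies four. So the length of a long block is at most $k/3$ times its number of marked positions. Summing the load constraints of the marked positions gives the bound on $Z_{TDF}$.

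Finally, a position of $t$ can be matched to at most one position of $s$. The load constraints of $s$ therefore imply those of $t$. They form an interval matrix, which is totally unimodular, so $Z_{TDF}=L$. □

**Theorem 1.** *The supremum of $Z_{PF}/Z_{TDF}$ over all $k$ and all strings is $3/2$. It is approached by instances on which the relaxation of TDF is exact.*

**Proof.** Proposition 1 gives the upper bound. In Proposition 2 the ratio is at least $\frac32\left(1-\frac1k\right)^2\frac m{m+1}$, which tends to $3/2$ as $k$ and $m$ grow. □

## 5. Lower bounds on the integrality gap

### 5.1. Strings from two sequences

Let $k\ge3$ and $a=\lfloor(k-1)/2\rfloor$. For a letter $v\ne0$, let $u_v$ consist of $k-2a\in\{1,2\}$ copies of $v$. For a sequence $x=(x_1,\dots,x_m)$ of distinct non-zero letters, define

$$W(x)=0^a\,u_{x_1}\,0^a\,u_{x_2}\,0^a\cdots0^a\,u_{x_m}\,0^a .$$

This string has length $m(k-a)+a$.

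For two such sequences $x$ and $y$, let $G(x,y)$ be the graph on their common letters in which two letters are adjacent if they are consecutive in $x$ or in $y$. We write $\operatorname{ind}(G)$ for the independence number of a graph $G$.

**Lemma 2.** *Suppose that no two letters are consecutive in both $x$ and $y$. Let $s=W(x)$ and $t=W(y)$. The long blocks are exactly the blocks $B_v$ that match the two occurrences of $0^au_v0^a$, for the vertices $v$ of $G(x,y)$. They have length $k$, every position is occupied by at most two of them, and $L=k\cdot\operatorname{ind}(G(x,y))$.*

**Proof.** Runs of zeros have length $a<k$, so a long block $B$ contains a letter $v\neq0$. Since $|u_v|<k$, it also contains one of the substrings $0v$ and $v0$. Each of these occurs only once in each string, so $B$ and $B_v$ lie in the same maximum block.

The block $B_v$ is itself maximum, because extending it would require $v$ to have the same neighbor in $x$ and $y$. Since $|B_v|=k$, we get $B=B_v$. By construction, every position is occupied by at most two of these blocks, and $B_v$ overlaps $B_w$ exactly when $v$ and $w$ are adjacent. □

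### 5.2. A gap of two

**Theorem 2.** *For all $k\ge3$ and $g\ge1$ there are two strings of length $n=4g(\lfloor k/2\rfloor+1)+\lfloor(k-1)/2\rfloor$, with no common substring longer than $k$, such that*

$$L=kg,\qquad Z_{TDF}\ge2kg .$$

*For $k=2$ there is an instance with $Z_{TDF}\ge\frac74L$.*

**Proof.** Let $x=(1,2,\dots,4g)$ and

$$y=(2,4,1,3,\ 6,8,5,7,\ \dots,\ 4g-2,4g,4g-3,4g-1).$$

Consecutive entries of $y$ differ by $2$ or $3$, so Lemma 2 applies. Each of the $g$ groups of four letters is a clique of $G(x,y)$, and $\{1,5,\dots,4g-3\}$ is independent. Hence $L=kg$. The weight $1/2$ on all $4g$ long blocks is a packing of value $2kg$.

For $k=2$, take $s=\texttt{abcaccbb}$ and $t=\texttt{ccabbcdacb}$. These strings have no common substring of length three. Each of the seven substrings of length two of $s$ occurs exactly once in each string. Number them $1,\dots,7$ from left to right in $s$. In $t$ they occur in the order $5,3,1,7,2$ before the letter $\texttt d$, and in the order $4,6$ after it.

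The blocks $1,2,3$ overlap pairwise, and so do $4,5,6$. A solution with three blocks would therefore contain block $7$ and one block from each triple. Block $7$ overlaps $1$, $2$ and $6$, and block $3$ overlaps $4$ and $5$, so there is no such solution. Thus $L\le4$, while the weight $1/2$ on every long block gives the value $7$. □

For $k=3$, the smallest of these instances is $s=\texttt{010203040}$, $t=\texttt{020401030}$. Its optimum is $3$, against a relaxed value of $6$.

As $g$ grows, $2kg/n$ tends to a limit of at least $k/(k+2)$, while $L/n<1/2$. For large $k$ and $g$, the relaxation therefore reports almost perfect similarity for strings whose similarity is below one half.

### 5.3. Additional valid inequalities

For $k\ge3$, the instances above are repaired by one clique inequality per group. We now show that no family of such local inequalities closes the gap in general.

Call a linear inequality *$r$-local* for an instance if it holds for all integer solutions of TDF, and its variables belong to at most $r$ maximum blocks. Its coefficients are unrestricted.

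**Theorem 3.** *For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ with the following property. For all $k\ge3$ and $m\ge m_0$ there is an instance, with strings of length at most $km$ and at most $m$ long maximum blocks, on which the relaxation of TDF together with all $\delta m$-local inequalities has value at least $(7/6-\varepsilon)L$.*

**Proof.** Choose an integer $h\ge2$ with $\frac73\cdot\frac h{2h+1}>\frac76-\varepsilon$. Put $\eta=1/(6h)$, and define $\delta$ by $30\delta^\eta=1/10$.

Let $x=(1,\dots,m)$, and let $y$ be a uniformly random permutation of $x$. Let $H$ be the multigraph formed by the two paths $x$ and $y$. For a vertex set $S$, let $e(S)$ be the number of edges of $H$ inside $S$.

We first count dense sets. If an $r$-set $S$ forms $c$ runs of consecutive entries in $x$ and $c'$ runs in $y$, then $e(S)=2r-c-c'$. At most $2^r\binom mc$ of the $r$-sets form $c$ runs in a given sequence. The places of a fixed $r$-set in $y$ form a uniformly random $r$-set. So, for $0\le\gamma<1$ and $\rho=r/m$, the expected number of $r$-sets with $e(S)\ge(1+\gamma)r$ is at most

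$$\frac{4^r}{\binom mr}\sum_{c+c'\le(1-\gamma)r}\binom mc\binom m{c'}\le4^r\rho^{\,r}\rho^{-(1-\gamma)r}(1+\rho)^{2m}\le(30\rho^\gamma)^r. \tag{2}$$

Here we used $\binom mr\ge\rho^{-r}$ and $4\exp(2)<30$. Let $C=\sum_{r=1}^{2h}30^r$, and consider three properties of $H$.

1. Every set with $1\le|S|\le\delta m$ has $e(S)<(1+\eta)|S|$.
2. At most $3C$ sets with $1\le|S|\le2h$ have $e(S)\ge|S|$.
3. Every independent set has at most $3m/7$ vertices.

By (2) with $\gamma=\eta$, the first property fails with probability at most $1/9$. By (2) with $\gamma=0$ and Markov's inequality, the second fails with probability at most $1/3$. For $r=\lceil3m/7\rceil$, Stirling's formula shows that the expected number of independent $r$-sets is

$$\binom{m-r+1}{r}^2\Big/\binom mr=\left(\frac{4^{12}}{3^3\,7^7}+o(1)\right)^{m/7}.$$

This tends to zero, because $4^{12}=16777216<22235661=3^3\,7^7$. For large $m$ we can therefore fix a permutation $y$ with all three properties.

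In $y$, replace every letter that belongs to one of the sets in property 2 by a new letter of its own. The graph $G=G(x,y)$ is now an induced subgraph of $H$ with at least $m-6hC$ vertices. No double edge and no cycle of length at most $2h$ remains. Lemma 2 applies and gives $L\le3km/7$.

Next, we show by induction on $|S|$ that $G[S]$ has a homomorphism to the cycle $C_{2h+1}$ whenever $|S|\le\delta m$. Components can be treated separately, and a vertex of degree at most one can be mapped last. So assume that $G[S]$ is connected and has minimum degree at least two.

We claim that $G[S]$ contains a path with $2h$ edges whose inner vertices have degree two. If $G[S]$ is a cycle, this holds because its length exceeds $2h$. Otherwise its edges split into $q$ paths, possibly closed, whose inner vertices have degree two and whose ends are among the $b$ vertices of larger degree. We have

$$2q\ge3b,\qquad q-b=e(S)-|S|<\eta|S|,$$

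and hence $q<3\eta|S|$. Since $e(S)\ge|S|$, one of these paths has more than $1/(3\eta)=2h$ edges. This proves the claim.

Delete the inner vertices of the path given by the claim, and map the rest by induction. Any two vertices of $C_{2h+1}$, equal or not, are joined by a walk with exactly $2h$ edges. The map therefore extends to $G[S]$, which completes the induction.

Finally, give every long block the weight $h/(2h+1)$. This is a packing by Lemma 2. Let $S$ be any set of at most $\delta m$ vertices of $G$. The $2h+1$ rotations of an independent $h$-set of $C_{2h+1}$ pull back to independent sets of $G[S]$, and each vertex of $S$ lies in exactly $h$ of them.

All variables of a maximum block of length $k$ equal the weight of that block. On the variables of the blocks in $S$, our solution thus agrees with an average of integer solutions. So it satisfies every $\delta m$-local inequality. Its value is at least

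$$k(m-6hC)\frac h{2h+1},$$

which exceeds $(7/6-\varepsilon)L$ for large $m$. □

## 6. An upper bound on the integrality gap

We bound $L$ from below in two ways. The first is strong when the blocks of a packing have length close to $k$, and the second when they are longer. The first uses the following result.

**Theorem (Tardos, 1995).** *Consider a finite family of sets, each the union of two closed intervals, one on each of two fixed disjoint lines. If the family has at most $\nu$ pairwise disjoint members, then some set of at most $2\nu$ points meets every member.*

From now on, $\nu$ denotes the maximum number of pairwise non-overlapping long blocks. Clearly $k\nu\le L$.

**Proposition 3.** *Every packing $z$ of long blocks has $M(z)\le2\nu$.*

**Proof.** Represent the block $(i,j,\ell)$ by the real intervals $[i,i+\ell-1]$ and $[j,j+\ell-1]$, and apply Tardos's theorem. Rounding the points down gives at most $2\nu$ positions such that every long block occupies one of them. Each of these positions has load at most $1$. □

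For the second bound, let $P=2k-1$ and $\beta,\gamma\in\{0,\dots,P-1\}$. Cut $s$ after every position congruent to $\beta$ modulo $P$, and cut $t$ after every position congruent to $\gamma$. Call the resulting parts *cells*.

Join a cell of $s$ to a cell of $t$ if they have a common substring of length at least $k$. Weight this edge by the length of their longest common substring. Every matching of this bipartite graph gives a solution of MCCB with the same weight. Let $A$ be the largest weight of a matching over all $P^2$ choices of $(\beta,\gamma)$. Then $A\le L$.

**Proposition 4.** *Every packing $z$ of long blocks satisfies*

$$(3k^2-3k+1)\,Z(z)\le(2k-1)^2A+k(k-1)(2k-1)\,M(z). \tag{3}$$

**Proof.** Fix $(\beta,\gamma)$. The cuts in the two strings divide each block $B$ into sub-blocks, which we call *pieces*. Each piece lies in one cell of $s$ and one cell of $t$. Keep the long pieces, and let $\lambda(B)$ be their total length.

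A cell has at most $2k-1$ positions, so every long piece in it occupies its $k$th position. For each long piece of $B$, add $z_B$ to the edge between its two cells. The total placed on the edges at a cell is at most the load of its $k$th position, and hence at most $1$. We have thus obtained a fractional matching. Since the bipartite matching polytope is integral,

$$A\ge\sum_Bz_B\,\lambda(B). \tag{4}$$

Let $n_r(B)$ be the number of sub-blocks of $B$ of length $r$ that are not divided by any cut. A piece of length $\ell\ge k$ satisfies $\ell=k(\ell-k+1)-(k-1)(\ell-k)$, and a short piece contains no sub-block of length $k$. Therefore

$$\lambda(B)=k\,n_k(B)-(k-1)\,n_{k+1}(B).$$

Now choose $\beta$ and $\gamma$ independently and uniformly. A sub-block of length $k$ is undivided with probability $(k/P)^2$. One of length $k+1$ is undivided with probability $((k-1)/P)^2$. It follows that

$$P^2\,\mathbb E[\lambda(B)]=k^3(|B|-k+1)-(k-1)^3(|B|-k)=(3k^2-3k+1)|B|-k(k-1)(2k-1).$$

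Taking expectations in (4) gives (3). □

The two propositions together give the upper bound.

**Theorem 4.** *For every $k\ge2$ and all strings,*

$$Z_{TDF}\le c_kL<\tfrac83L,\qquad Z_{PF}\le\tfrac{3k-1}{2k}\,c_kL .$$

*If no common substring is longer than $k$, then $Z_{PF}=Z_{TDF}\le2L$. On this class of instances, the factor $2$ is attained for every $k\ge3$.*

**Proof.** Let $z$ be a packing of long blocks with value $Z_{TDF}$. Proposition 3 gives $kM(z)\le2k\nu\le2L$. Substituting this and $A\le L$ into (3), we obtain

$$(3k^2-3k+1)\,Z_{TDF}\le\big((2k-1)^2+2(k-1)(2k-1)\big)L=(2k-1)(4k-3)\,L .$$

We have $c_k<8/3$ because $24k^2-30k+9<24k^2-24k+8$. The bound on $Z_{PF}$ follows from Proposition 1.

If no common substring is longer than $k$, every admissible block has length exactly $k$, and there are no hop constraints. Then $Z_{PF}=Z_{TDF}=kM(z)\le2L$. Equality holds for the instances of Theorem 2 with $k\ge3$. □

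Proposition 3 does not provide an efficient way to find $\nu$ non-overlapping blocks. For an algorithm we use local search instead. For each fixed $\varepsilon>0$, a maximum independent set in a graph with no induced $K_{1,5}$ can be approximated within $2+\varepsilon$ in polynomial time (Halldórsson, 1995, building on Hurkens and Schrijver, 1989).

**Corollary 1.** *For every fixed $\varepsilon>0$, MCCB has a polynomial-time $(c_k+\varepsilon)$-approximation, with $k\ge2$ part of the input.*

**Proof.** Consider the overlap graph of the blocks of length exactly $k$. Its independence number is $\nu$. Every neighbor of a block occupies one of that block's four end positions, so the graph has no induced $K_{1,5}$. Local search therefore finds a solution of value at least $k\nu/(2+\varepsilon)$.

A solution of value $A$ is found by solving $P^2$ weighted bipartite matching problems. Return the better of the two solutions, and let $V$ be its value. Apply (3) to an optimal integer solution, whose mass is at most $\nu$. This gives

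$$(3k^2-3k+1)\,L\le(2k-1)^2V+(k-1)(2k-1)(2+\varepsilon)V .$$

Since $(k-1)(2k-1)<3k^2-3k+1$, we get $L\le(c_k+\varepsilon)V$. □

## 7. Conclusions

We have shown that the time-dependent formulation of MCCB improves the bound of the path formulation by a factor of less than $3/2$, and that no smaller constant holds for all $k$. The small gaps observed on random instances do not extend to the worst case. For $k=3$, the value used in those experiments, the integrality gap of TDF lies between $2$ and $45/19$. For every $k\ge3$ it lies between $2$ and $8/3$, and a gap of almost $7/6$ remains after adding all sufficiently local valid inequalities.

The exact gap for arbitrary strings is open. By Lemma 1, the two-interval case of the conjecture of Aharoni et al. (2017) would imply that it equals $2$ for all $k\ge3$. Any pair of strings with $Z_{TDF}>2L$ would refute that conjecture.
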